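# A Short Proof that AEMS-Loop is Complete and ε-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Online planners for POMDPs can avoid repeated work by merging identical beliefs, which turns the search tree into a graph with cycles. Avalos et al. (2024) proved that AEMS-Loop, their error-minimizing search on such graphs, is complete and $\varepsilon$-optimal. We give a simpler proof under the same hypotheses. For a suitable exponent $k$, Jensen's inequality yields a path from the root to the fringe along which the discounted reach probability, multiplied by the $k$-th power of the error gap, never decreases. This path alone forces the search to select only nodes of bounded depth. The proof also gives an explicit bound on the number of expansions, independent of the transition and observation probabilities.

## 1 Introduction

A *Partially Observable Markov Decision Process (POMDP)* describes an agent that must act on indirect evidence about its state. Sometimes the agent can also pay to see the state, for instance by switching on an expensive sensor. Many branches of a lookahead search then arrive at the same beliefs, and it is natural to merge them. Avalos et al. (2024) introduced AEMS-Loop for this purpose, extending Anytime Error Minimization Search (AEMS) from trees to cyclic graphs. Their main result (their Theorem 2) says that the search reaches an $\varepsilon$-optimal solution after finitely many expansions.

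Their proof adapts the one for trees by Ross, Pineau and Chaib-draa (2007). It unfolds the error recursion over all possible histories and sorts them into three classes. It then attaches a family of graphs to each belief and takes an infimum over that family. A minimum over a finite set of beliefs gives a positive threshold for the search heuristic.

In this paper we obtain such a threshold from one path in the current graph. The gap between the bounds strictly increases along this path, so cycles need no separate treatment.

We make two contributions: 1) a self-contained proof of the theorem, for arbitrary merging of identical beliefs and for every search policy that the original statement allows; 2) an explicit bound on the number of expansions, which comes from the same argument. The complete proofs are in Appendix A.

## 2 Background

**POMDPs** Consider a POMDP with finite state, action and observation sets $\mathcal S,\mathcal A,\Omega$ and discount $\gamma\in[0,1)$. A belief $b$ is a distribution over states (Åström, 1965). Action $a$ earns expected reward $R(b,a)$ and produces observation $o$ with probability $P(o\mid b,a)$, after which the belief is $\tau(b,a,o)$. The optimal values satisfy the Bellman equations

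$$
V^*(b)=\max_a Q^*(b,a),\qquad Q^*(b,a)=R(b,a)+\gamma\sum_o P(o\mid b,a)\,V^*(\tau(b,a,o)). \tag{1}
$$

Sums range over observations of positive probability. Maxima range over the legal actions, which may depend on $b$. This includes the equivalent POMDP by which Avalos et al. model state requests.

**AEMS** The planner of Ross and Chaib-draa (2007) starts from offline bounds $L\le V^*\le U$, with gap $\hat e=U-L$. It grows a tree from the current belief. At each step it expands the leaf for which the gap times the discounted probability of reaching that leaf is largest.

## 3 Framework

This section recalls the setting of Avalos et al.

**Search graphs** A search graph $\mathcal G$ is a finite directed graph in which every node is reachable from a root $b_0$. Each node carries a belief, and we use the same letter for both. Distinct nodes may carry equal beliefs. A node in the *fringe* $\mathcal F(\mathcal G)$ has no outgoing edges. Every other node $b$ is *expanded*: for each pair $(a,o)$ with $P(o\mid b,a)>0$, it has one edge, leading to a node $b_{a,o}$ that carries $\tau(b,a,o)$.

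Expanding a fringe node gives it these edges. Each may lead to a new fringe node or to any existing node with the correct belief. Edges are never changed afterwards.

**Propagated bounds** On the fringe, $U_{\mathcal G}=U$. At an expanded node,

$$
U_{\mathcal G}(b)=\max_a U_{\mathcal G}(b,a),\qquad U_{\mathcal G}(b,a)=R(b,a)+\gamma\sum_o P(o\mid b,a)\,U_{\mathcal G}(b_{a,o}). \tag{2}
$$

This system is a $\gamma$-contraction and so has a unique solution. Define $L_{\mathcal G}$ from $L$ in the same way, and put $\hat e_{\mathcal G}=U_{\mathcal G}-L_{\mathcal G}$.

**Scores** A search policy assigns an action distribution $\hat\pi_{\mathcal G}(b,\cdot)$ to each expanded node. The edge $(a,o)$ out of $b$ has *weight* $\gamma\,\hat\pi_{\mathcal G}(b,a)P(o\mid b,a)$. The weight $w(h)$ of a path is the product of its edge weights, and the empty path has weight $1$. For a fringe node $f$, let

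$$
\Psi(b_0,f)=\sum_{h:\,b_0\to f}w(h),\qquad E_{\mathcal G}(f)=\Psi(b_0,f)\,\hat e(f). \tag{3}
$$

The sum includes paths that repeat nodes. We call $E_{\mathcal G}(f)$ the *score* of $f$.

## 4 Online planning: AEMS-Loop

Fix $\varepsilon>0$. AEMS-Loop starts with the root alone. While $\hat e_{\mathcal G}(b_0)>\varepsilon$, it selects a fringe node of maximum score, expands it, and recomputes the bounds. Ties are broken arbitrarily. We also allow an iteration to expand finitely many further nodes, as the state-request variant AEMS-SR does.

We use the hypotheses of Avalos et al., with names for their constants.

- **(H1)** $L\le V^*\le U$, with $U$ bounded above and $L$ bounded below. Let $M>0$ be an upper bound on $U-L$.
- **(H2)** There is $\eta\in(0,1]$ such that, in every search graph, each expanded node $b$ with $\hat e_{\mathcal G}(b)>\varepsilon$ has an action $a$ maximizing $U_{\mathcal G}(b,\cdot)$ for which $\hat\pi_{\mathcal G}(b,a)\ge\eta$.

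Since $\gamma<1$, we can fix a real number $k\ge1$ and then an integer $D\ge1$ such that

$$
|\Omega|\,\gamma^k\le\gamma\eta,\qquad \gamma^D\le(\varepsilon/M)^k. \tag{4}
$$

**Theorem 1.** *Assume (H1) and (H2). Every search graph with $\hat e_{\mathcal G}(b_0)>\varepsilon$ has a fringe node $f$ with*

$$
E_{\mathcal G}(f)\ \ge\ M\left(\frac{\hat e_{\mathcal G}(b_0)}{M}\right)^{k}.
$$

*Proof sketch.* Under an action maximizing the upper bound, the gap at a node is at most $\gamma$ times the mean gap of its children. Taking $k$-th powers turns $\gamma$ into $\gamma^k$. By (4), this pays for keeping only one observation and for the probability of the action. Hence some edge does not decrease the product of path weight and $k$-th power of the gap. Following such edges leads to $f$. ∎

Theorem 1 guarantees a fringe node with a large score for as long as the search runs. Deep nodes have small scores, so they are never selected. This gives the main theorem.

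**Theorem 2** (Avalos et al., 2024, here with an explicit bound). *Under (H1) and (H2), AEMS-Loop is complete and $\varepsilon$-optimal. More precisely, it stops after at most*

$$
N=\sum_{d=0}^{D-1}\big(|\mathcal A|\,|\Omega|\big)^d
$$

*iterations, and its final graph satisfies $0\le V^*(b_0)-L_{\mathcal G}(b_0)\le\varepsilon$. If the root has been expanded, every action $a$ maximizing $L_{\mathcal G}(b_0,\cdot)$ satisfies $Q^*(b_0,a)\ge V^*(b_0)-\varepsilon$.*

The search policy may be randomized, and it is unrestricted at nodes whose gap is at most $\varepsilon$. The bounds need not improve monotonically under expansion. If nodes are never merged, the result is the theorem for AEMS on trees.

## 5 Bounds

This section evaluates the constants and is not needed for the proofs.

**Number of expansions** Suppose $0<\gamma<1$, $\varepsilon<M$ and $|\mathcal A||\Omega|\ge2$. The smallest choices in (4) are

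$$
k=1+\frac{\ln(|\Omega|/\eta)}{\ln(1/\gamma)},\qquad D=\left\lceil\frac{k\ln(M/\varepsilon)}{\ln(1/\gamma)}\right\rceil .
$$

They give

$$
N\le 2\big(|\mathcal A||\Omega|\big)^{D-1}\le 2\,(M/\varepsilon)^{\,k\ln(|\mathcal A||\Omega|)/\ln(1/\gamma)}.
$$

For fixed $\gamma$, $|\mathcal A|$, $|\Omega|$ and $\eta$, this is polynomial in $M/\varepsilon$. The greedy policy of AEMS-SR has $\eta=1$ for every $\varepsilon$. The degree is large, and we do not claim that it is optimal.

**The exponent** The value of $k$ above is the best possible in Theorem 1. Take one state, zero rewards, uniform observations, $U\equiv M$ and $L\equiv0$. Use the uniform search policy, so that $\eta=1/|\mathcal A|$. In the complete tree of depth $n\ge1$, the root gap is $\gamma^nM$ and every leaf has score $(\gamma\eta/|\Omega|)^nM=\gamma^{kn}M$. Theorem 1 therefore holds with equality whenever $\varepsilon<\gamma^nM$.

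## 6 Related Work

**Heuristic search** The closest argument to ours is the analysis of HSVI by Smith and Simmons (2004). The one-step gap inequality (5) and the idea of descending a single path come from that work, which also bounds running time by counting shallow nodes. HSVI follows the observation that maximizes probability times *excess* gap, where the excess at depth $t$ is the gap minus $\varepsilon\gamma^{-t}$. It updates the path it follows, so it needs no lower bound on that path's probability. AEMS-Loop compares scores across the whole fringe and does need one. The new step here is to maximize probability times a *power* of the gap, so that one inequality controls both the gap and the probability.

Buşoniu and Munos (2012) give problem-dependent rates for optimistic planning on trees, and Páll, Tamás and Buşoniu (2016) give a related analysis of AEMS with the greedy policy. Leurent and Maillard (2020) prove regret bounds for a different planner that merges states. These analyses do not treat the score (3) on cyclic graphs under (H2).

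**State requests in POMDPs** The algorithm and the qualitative statement of Theorem 2 are due to Avalos et al. (2024), and the tree case to Ross, Pineau and Chaib-draa (2007). We keep their closing step, that deep nodes have small scores and shallow nodes are finite in number, and we prove it again below. Theorem 1 replaces the rest: the classification of histories, the families of graphs, the minimum over beliefs, and one of their two depth horizons.

## 7 Conclusion

Completeness of AEMS-Loop follows from two estimates on the score of the selected node. The score exceeds $M(\varepsilon/M)^k$ by Jensen's inequality along one path, and it is at most $M\gamma^d$ at depth $d$. Both estimates concern only the current graph, and neither depends on which nodes have been merged.

## References

K. J. Åström. Optimal control of Markov processes with incomplete state information. *Journal of Mathematical Analysis and Applications*, 10:174–205, 1965.

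R. Avalos, E. Bargiacchi, A. Nowé, D. M. Roijers and F. A. Oliehoek. Online planning in POMDPs with state-requests. *Reinforcement Learning Conference*, 2024. arXiv:2407.18812.

L. Buşoniu and R. Munos. Optimistic planning for Markov decision processes. *AISTATS*, PMLR 22:182–189, 2012.

E. Leurent and O.-A. Maillard. Monte-Carlo graph search: the value of merging similar states. *ACML*, PMLR 129:577–592, 2020.

E. Páll, L. Tamás and L. Buşoniu. Analysis and a home assistance application of online AEMS2 planning. *IROS*, 2016.

S. Ross and B. Chaib-draa. AEMS: an anytime online search algorithm for approximate policy refinement in large POMDPs. *IJCAI*, 2007.

S. Ross, J. Pineau and B. Chaib-draa. Theoretical analysis of heuristic search methods for online POMDPs. *Advances in Neural Information Processing Systems*, pp. 1233–1240, 2007.

T. Smith and R. Simmons. Heuristic search value iteration for POMDPs. *UAI*, 2004. arXiv:1207.4166.

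## A Proofs

We first check the standard fact that propagation preserves the bounds.

**Lemma 3.** *Under (H1), $L_{\mathcal G}\le V^*\le U_{\mathcal G}$ at every node.*

*Proof.* Let $x$ be either $L_{\mathcal G}-V^*$ or $V^*-U_{\mathcal G}$, and suppose its maximum $m$ over the nodes is positive. Since $x\le0$ on the fringe, $m$ is attained at an expanded node $b$. Let $a$ be a maximizing action at $b$ for the first term of $x$. Then (1) and (2) give $m\le\gamma\sum_oP(o\mid b,a)\,x(b_{a,o})\le\gamma m$, a contradiction. ∎

**Proof of Theorem 1.** Write $g=\hat e_{\mathcal G}$, which is nonnegative by Lemma 3. Let $b$ be an expanded node with $g(b)>\varepsilon$. Take the action $a$ given by (H2), and put $p_o=P(o\mid b,a)$. Since $a$ maximizes the upper bound,

$$
g(b)\le U_{\mathcal G}(b,a)-L_{\mathcal G}(b,a)=\gamma\sum_o p_o\,g(b_{a,o}). \tag{5}
$$

Let $o'$ maximize $p_o\,g(b_{a,o})^k$. Put $b'=b_{a,o'}$, and let $w$ be the weight of the edge $(a,o')$ out of $b$. Jensen's inequality, the choice of $o'$, (4) and (H2) give, in that order,

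$$
g(b)^k\ \le\ \gamma^k\sum_o p_o\,g(b_{a,o})^k\ \le\ |\Omega|\gamma^k\,p_{o'}\,g(b')^k\ \le\ \gamma\eta\,p_{o'}\,g(b')^k\ \le\ w\,g(b')^k. \tag{6}
$$

As $w\le\gamma<1$, it follows that $g(b')>g(b)>\varepsilon$.

We can therefore start at $b_0$ and repeat this step for as long as the current node is expanded. The gap strictly increases and $\mathcal G$ is finite, so we reach a fringe node $f$ along some path $h$, possibly empty. Chaining (6) along $h$ gives $g(b_0)^k\le w(h)\,g(f)^k$. Since $g(f)=\hat e(f)\le M$,

$$
E_{\mathcal G}(f)\ \ge\ w(h)\,g(f)\ \ge\ \frac{w(h)\,g(f)^k}{M^{k-1}}\ \ge\ \frac{g(b_0)^k}{M^{k-1}}. \qquad ∎
$$

**Proof of Theorem 2.** Consider any iteration, with current graph $\mathcal G$. The fringe is nonempty by Theorem 1. Let $f$ be the selected node, and let $d$ be the length of a shortest path from $b_0$ to $f$.

Since $f$ has no outgoing edges, no path from $b_0$ to $f$ extends another. These paths are thus disjoint events for the walk that follows $\hat\pi_{\mathcal G}$ from $b_0$, and their probabilities sum to at most $1$. Each has length at least $d$, so $\Psi(b_0,f)\le\gamma^d$, where $\gamma^0=1$. Because $f$ has maximum score, Theorem 1 and (4) give

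$$
M\gamma^D\ \le\ M(\varepsilon/M)^k\ <\ E_{\mathcal G}(f)\ \le\ M\gamma^d .
$$

Hence $d<D$.

Label the iteration by the action–observation sequence of this shortest path. In every later graph that sequence still leads to $f$, which is no longer on the fringe, so no label is used twice. There are $N$ sequences of length less than $D$, so the algorithm stops after at most $N$ iterations.

At that point $\hat e_{\mathcal G}(b_0)\le\varepsilon$, and Lemma 3 gives $0\le V^*(b_0)-L_{\mathcal G}(b_0)\le\varepsilon$. If the root is expanded and $a$ maximizes $L_{\mathcal G}(b_0,\cdot)$, then Lemma 3 at the children of the root gives

$$
Q^*(b_0,a)\ \ge\ L_{\mathcal G}(b_0,a)\ =\ L_{\mathcal G}(b_0)\ \ge\ V^*(b_0)-\varepsilon. \qquad ∎
$$

*Remark 1.* If the offline gap at $b_0$ is already at most $\varepsilon$, nothing is expanded and the action must come from the offline bound. The last display still applies when $L=\max_aL(\cdot,a)$ with $L(\cdot,a)\le Q^*(\cdot,a)$. This is the case for the blind-policy bounds used by Avalos et al.

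*Remark 2.* The stopping test $\hat e_{\mathcal G}(b_0)\le\varepsilon$ matches (H2), which says nothing at a gap of exactly $\varepsilon$. If (H2) also holds at that gap, as it does for the greedy policy, the same proof covers the strict test. One only needs to choose $D$ with $\gamma^D<(\varepsilon/M)^k$.
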